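\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hx}{\hat{x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}

\title{Sharp Step Sizes and Delay Conditions for\\ Asynchronous Parallel Fixed-Point Algorithms}
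\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ARock finds a fixed point of a nonexpansive operator by updating one of $m$ random blocks at a time from delayed information. Hannah and Yin proved its almost sure weak convergence under IID unbounded delays. Their theorem requires the blocks of each read to have similar ages and the delay to have roughly three moments. Its step size deteriorates once delays exceed $\sqrt m$.

We improve this theorem in each of these respects and prove matching divergence results. When the blocks have similar ages, some constant step size works for every nonexpansive operator if and only if the mean delay $\mu$ is finite. For consistent reads the critical step size is exactly $(1+2\mu/m)^{-1}$. For arbitrary inconsistent reads a finite root-mean-square delay $\nu$ suffices, with a step size of order $(1+\nu/m)^{-1}$, and this extends to delays that depend on the past. For every distribution of the delay and every $m\ge2$, this order is optimal in the worst case over read patterns.
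\end{abstract}

\section{Introduction}
An asynchronous algorithm saves the time that processors would spend waiting for one another. In return it computes with outdated information, and its step size must shrink to keep it stable. This paper determines how much it must shrink for nonexpansive fixed-point problems, and which random delays can be tolerated at all.

\subsection{The ARock algorithm}
Let $\HH=\HH_1\times\dots\times\HH_m$ be a separable real Hilbert space. Let $T:\HH\to\HH$ be \textbf{nonexpansive} ($1$-Lipschitz) with $\Fix(T)\neq\emptyset$, and put $S=I-T$. Superscripts count iterations and subscripts denote blocks.

\begin{defn}[ARock \cite{arock}]
Given a deterministic $x^0\in\HH$ and a step size $\eta>0$, set
\[
x_l^{k+1}=\begin{cases}x_l^k-\eta S_l\hx^k,& l=i(k),\\ x_l^k,& l\ne i(k),\end{cases}
\]
where $i(k)$ is the block being updated and $\hx^k$ is a delayed iterate.
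\end{defn}

Suitable choices of $T$ give asynchronous versions of gradient descent, forward-backward splitting, Douglas-Rachford splitting and ADMM \cite{HY,arock}.

\subsection{Setup}
We use the model of Hannah and Yin \cite{HY}. Put $x^n=x^0$ for $n<0$, and $x^{k-\vec a}=(x_1^{k-a_1},\dots,x_m^{k-a_m})$ for $\vec a\in\NN^m$, where $\NN=\{0,1,\dots\}$. Then $\hx^k=x^{k-\vec j(k)}$ for a random \textbf{delay vector} $\vec j(k)=(j(k,1),\dots,j(k,m))$. The \textbf{current delay} is $j(k)=\max_l j(k,l)$.

Let $\cG^k$ be generated by all $i(t)$ and $\vec j(t)$ with $t<k$. Let $\cF^k$ be generated by $\cG^k$ and $\vec j(k)$. The first assumption is in force throughout.

\begin{asmp}[Block sequence]\label{a:block}
Each $i(k)$ is uniform on $\{1,\dots,m\}$ and independent of $\cF^k$.
\end{asmp}

\begin{asmp}[IID delays]\label{a:iid}
The delay vectors are IID and independent of the block sequence.
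\end{asmp}

Under Assumption \ref{a:iid}, let $\vec j=(j_1,\dots,j_m)$ be a generic delay vector, and write
\[
j=\max_l j_l,\qquad s=j-\min_l j_l,\qquad \mu=\EE j,\qquad \mu_l=\EE j_l,\qquad \nu=(\EE j^2)^{1/2},\qquad P_n=\PP[j\ge n].
\]
We call $s$ the \textbf{spread}. Reads are \textbf{consistent} if $s=0$. Following \cite{HY}, delays are \textbf{evenly old} if $s\le B$ for a constant $B$.

\begin{asmp}[Dominated delays]\label{a:dom}
There is an $\NN$-valued random variable $J$ such that $\PP[j(k)\ge n\mid\cG^k]\le\PP[J\ge n]$ for all $k$ and $n$.
\end{asmp}

Assumption \ref{a:iid} implies Assumption \ref{a:dom} with $J=j$. The latter also allows delays that depend on earlier blocks, delays and iterates.

\subsection{New results and contributions}
The stochastic-delay theorem of \cite{HY} assumes IID, evenly old delays with $\sum_n(nP_n)^{1/2}<\infty$. Under every choice of its parameters it requires
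\begin{equation}\label{eq:HY}
\eta<\Big(1+\frac{2}{\sqrt m}\sum_{n\ge1}P_n^{1/2}\Big)^{-1}.
\end{equation}
We first weaken the hypotheses and enlarge the step size. We then show that the new conditions are sharp.

\subsubsection{Convergence}
Define
\[
\psi(n)=\frac nm+\sqrt{\frac nm},\qquad \bar\psi(n)=\min\Big\{\frac n{\sqrt m},\ \frac nm+3\sqrt{\frac nm}\Big\}.
\]

\begin{thm}[Convergence under stochastic unbounded delays]\label{t:conv}
Let $\eta=ch$ with $c\in(0,1)$, and suppose that one of the following holds.
\begin{enumerate}
\item Assumption \ref{a:iid} holds, $\EE[j(1+s)]<\infty$, and $h$ is the positive solution of
\[
\Big(1+\frac{2\mu}{m}\Big)h+\Lambda h^2=1,\qquad \Lambda=4\,\EE\Big[\psi(s)\Big(\psi(j)+\frac\mu m\Big)\Big].
\]
\item Assumption \ref{a:dom} holds, $\EE J^2<\infty$, and $h=(1+2\Gamma)^{-1}$ with $\Gamma=(\EE\bar\psi(J)^2)^{1/2}$.
\end{enumerate}
Then $x^k$ converges weakly to a fixed point of $T$ with probability $1$. Moreover, for every $x^*\in\Fix(T)$,
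\begin{equation}\label{eq:rate}
\sum_{k\ge0}\EE\n{Sx^k}^2\le\frac{160\,m}{(1-c)^2\,\eta}\,\n{x^0-x^*}^2 .
\end{equation}
\end{thm}

The constant $\Lambda$ is finite because $\psi(n)\le2n/\sqrt m$ on $\NN$. Part 2 alone contains the theorem of \cite{HY}: Minkowski's inequality applied to $j=\sum_{n\ge1}1_{\{j\ge n\}}$ gives $\Gamma\le\nu/\sqrt m\le m^{-1/2}\sum_{n\ge1}P_n^{1/2}$. With $J$ constant, part 2 also covers arbitrary delays bounded by $\tau$, with a step size of order $(1+\tau/m)^{-1}$.

\subsubsection{Divergence}

\begin{thm}[Divergence for larger step sizes]\label{t:div}
Let Assumption \ref{a:iid} hold, with any law of $\vec j$. Suppose that one of the following holds.
\begin{enumerate}
\item $\eta(1+2\mu_l/m)>1$ for some block $l$, where $\mu_l=\infty$ is allowed.
\item $\mu<\infty$ and $\eta\sqrt{\Var(j_l-j_{l'})}>10^8m$ for some blocks $l,l'$, where infinite variance is allowed.
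\end{enumerate}
Then there are a separable space $\HH$, a nonexpansive $T$ with $T0=0$, and a starting point for which the iterates are unbounded with positive probability.
\end{thm}

Unbounded sequences do not converge weakly. For a given law of $\vec j$, define the \textbf{critical step size} $\eta^*$ as the supremum of those $\eta$ for which ARock converges weakly to a fixed point almost surely, for all $\HH$, $T$ and $x^0$. Put $\eta^*=0$ if there is no such $\eta$.

\begin{cor}[The critical step size]\label{c:crit}
Under Assumption \ref{a:iid} the following hold.
\begin{enumerate}
\item For consistent reads, $\eta^*=(1+2\mu/m)^{-1}$.
\item For evenly old delays with constant $B$, we have $\eta^*>0$ if and only if $\mu<\infty$, and
\[
1+\frac{2(\mu-B)}m\le\frac1{\eta^*}\le1+\frac{2\mu}m+5\psi(B).
\]
\item Let $m\ge2$ and prescribe any law for the current delay $j$. The infimum of $\eta^*$ over all compatible laws of $\vec j$ lies between two positive absolute constants times $(1+\nu/m)^{-1}$. The same is true of the infimum over evenly old laws.
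\item If $m\ge2$ and $j_1,\dots,j_m$ are independent, then $\eta^*>0$ if and only if $\nu<\infty$.
\end{enumerate}
\end{cor}

Like \eqref{eq:HY}, the step size in part 2 of Theorem \ref{t:conv} (with $J=j$) depends only on $m$ and $(P_n)$. By part 3 of the corollary, no rule of this kind is better by more than an absolute factor when $m\ge2$. Table \ref{tab} summarizes the comparison. As an example, take consistent reads with $m=10^6$ and $\mu=10^4$. Then \eqref{eq:HY} is at most $1/21$, whereas $\eta^*=1/1.02$.

\begin{table}[ht]
\centering
\caption{Guarantees for nonexpansive operators under IID delays, $m\ge2$. Each entry of the last column is best possible.}\label{tab}
\medskip
\begin{tabular}{l|c|c}
\hline
&Hannah and Yin \cite{HY}&This paper\\\hline\hline
Tails $P_n\asymp n^{-a}$, evenly old&$a>3$&$a>1$\\
Tails $P_n\asymp n^{-a}$, arbitrary spread&not covered&$a>2$\\
Delay size allowing a step size of order $1$&$O(\sqrt m)$&$O(m)$\\
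Step size limit for consistent reads&\eqref{eq:HY}&$(1+2\mu/m)^{-1}$\\\hline
\end{tabular}
\end{table}

\begin{rem}[Scope]
The space in Theorem \ref{t:div} may be infinite-dimensional, and the constant $10^8$ is not optimized. We do not decide the endpoint $\eta=\eta^*$. Nor do we decide whether $\eta^*>0$ for an individual law with $\mu<\infty$, $\EE s^2<\infty$ and $\EE[js]=\infty$. The separate theorem of \cite{HY} on delay-adaptive steps for deterministic delays is not considered here.
\end{rem}

\subsection{Related work}
Peng, Xu, Yan and Yin \cite{arock} introduced ARock and proved convergence for delays at most $\tau$ and $\eta<(1+2\tau/\sqrt m)^{-1}$. The extension to unbounded delays in \cite{HY} is the closest earlier work. We take from these papers the model, the one-step inequality and the final convergence criterion. The sequel \cite{HY2} gives linear rates for contractions under exponential moment conditions.

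The $\sqrt m$ barrier has been passed before, for bounded delays and smaller classes of problems. Feyzmahdavian and Johansson \cite{FJ} proved that ARock has near-linear speedup with $o(m)$ processors for pseudo-contractive operators. Carson and Ma \cite{CM} obtained a delay dependence of the form $\psi$ for positive definite linear systems. The scale $\psi$ is thus known from these works, and the mean-plus-martingale splitting in Lemma \ref{l:window} appears in \cite{CM}. These two results do not cover general nonexpansive operators or unbounded delays.

For minimization with consistent reads, Peng, Xu, Yan and Yin \cite{PXYY} showed that limit points are critical. They need a finite mean delay in the smooth case and a finite second moment in the composite case, and their step sizes are on the $\sqrt m$ scale. Summing over time for each fixed delay, as we do in Lemma \ref{l:cross}, is an idea present in their smooth analysis. Models in which a read may depend on the block being updated are studied in \cite{CCT,SHY}. Assumption \ref{a:block} excludes this, so the $\sqrt m$ limit discussed in \cite{CCT} does not conflict with our results. Other methods adapt the step size to measured delays \cite{Wu1} or change the update rule \cite{Wu2}.

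Slow rotations are a standard hard example for nonexpansive iterations, and we use them for part 1 of Theorem \ref{t:div}. We are not aware of an earlier matching converse for ARock under general random delays, or of the construction used for part 2.

\subsection{Structure of the paper}
Section \ref{s:conv} proves Theorem \ref{t:conv}. Section \ref{s:div} proves Theorem \ref{t:div} and Corollary \ref{c:crit}. In both sections, $\alpha=\eta/m$ and $\beta_l^k=1_{\{i(k)=l\}}$.

\section{Proof of Convergence for Stochastic Unbounded Delays}\label{s:conv}

\subsection{Proof outline}
We use two standard results. The first combines Opial's lemma with the demiclosedness principle.

\begin{prop}[Convergence criterion \cite{BC}]\label{p:opial}
If $\n{x^k-x^*}$ converges for every $x^*\in\Fix(T)$ and $\n{Sx^k}\to0$, then $x^k$ converges weakly to a fixed point.
\end{prop}

\begin{prop}[Almost supermartingales \cite{RS}]\label{p:RS}
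Let $a^k,\gamma^k\ge0$ be adapted to $\cG^k$, with $\EE[a^{k+1}\mid\cG^k]\le a^k+\gamma^k$ and $\sum_k\gamma^k<\infty$ almost surely. Then $a^k$ has a finite limit almost surely.
\end{prop}

Delays enter the error recursion through one cross term. We sum it over the whole run before estimating it. For part 1 we also compare each read with the true iterate $x^{k-j(k)}$. That iterate precedes every missed update, so its residual is uncorrelated with their sampling noise. The cost of the comparison is controlled by the spread.

\subsection{Preliminary results}
Translate so that a given fixed point $x^*$ is $0$. Put $d=\n{x^0}$, $g^k=S\hx^k$ and $\delta^k=x^k-\hx^k$, with $g^k=0$ for $k<0$. For a random sequence $(a^k)$, write
\[
\n{a^k}_K=\Big(\sum_{k=0}^{K-1}\EE\n{a^k}^2\Big)^{1/2}.
\]
Define
\[
G_K=\n{g^k}_K,\qquad R_K=\n{Sx^k}_K,\qquad X_K=\max_{k\le K}(\EE\n{x^k}^2)^{1/2},
\]
with $R_K=0$ for $K\le0$. These numbers are finite: $S$ is $2$-Lipschitz, so $\n{x^k}\le(1+2\eta)^kd$.

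\subsubsection{A fundamental inequality}
Nonexpansiveness gives $2\ip{Sx,x}\ge\n{Sx}^2$. Averaging over $i(k)$, we get
\begin{equation}\label{eq:one}
\begin{aligned}
\EE[\n{x^{k+1}}^2\mid\cF^k]&=\n{x^k}^2-2\alpha\ip{g^k,x^k}+\alpha\eta\n{g^k}^2\\
&\le\n{x^k}^2-\alpha(1-\eta)\n{g^k}^2-2\alpha\ip{g^k,\delta^k}.
\end{aligned}
\end{equation}
Summing over $k<K$ yields
\begin{equation}\label{eq:sum}
\EE\n{x^K}^2+\alpha(1-\eta)G_K^2\le d^2+2\alpha C_K,\qquad C_K=-\sum_{k<K}\EE\ip{g^k,\delta^k}.
\end{equation}

\subsubsection{Movement during a delay}

\begin{lem}[Window lemma]\label{l:window}
Let $n\in\NN$.
\begin{enumerate}
\item If $\vec a,\vec b\in\NN^m$ are deterministic and $0\le b_l-a_l\le n$ for all $l$, then $\n{x^{k-\vec a}-x^{k-\vec b}}_K\le\eta\psi(n)G_K$.
\item The quantity $D^k(n)=\sum_l\max_{0\le a\le n}\n{x_l^k-x_l^{k-a}}^2$ satisfies $\sum_{k<K}\EE D^k(n)\le\eta^2\bar\psi(n)^2G_K^2$.
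\end{enumerate}
\end{lem}

\begin{proof}
Block $l$ of the difference in part 1 is $-\eta\sum_{t=k-b_l}^{k-a_l-1}\beta_l^tg_l^t$. Write
\[
\beta_l^tg_l^t=\tfrac1m g_l^t+(\beta_l^t-\tfrac1m)g_l^t.
\]
By the triangle inequality, the sum of the first terms has $\n{\cdot}_K$ norm at most $(n/m)\n{g_l^k}_K$. The second terms are martingale differences with second moments at most $\EE\n{g_l^t}^2/m$. Each $t$ belongs to at most $n$ windows, so their sum has norm at most $\sqrt{n/m}\,\n{g_l^k}_K$. Add the two bounds, square, and sum over $l$.

In part 2 the first terms obey the same bound. Let $M_0=0,M_1,\dots,M_n$ be the partial sums of the second terms, starting at $t=k-n$. By Doob's inequality, $\max_a\n{M_n-M_{n-a}}$ has $L^2$ norm at most $3(\EE\n{M_n}^2)^{1/2}$. This gives the factor $n/m+3\sqrt{n/m}$. Alternatively, the maximum in block $l$ is at most $\eta\sum_{a=1}^n\beta_l^{k-a}\n{g_l^{k-a}}$, which gives the factor $n/\sqrt m$.
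\end{proof}

\subsection{Analysis of the cross term}

\begin{lem}[Cross term for IID delays]\label{l:cross}
In part 1 of Theorem \ref{t:conv},
\begin{equation}\label{eq:cross}
2C_K\le(2\alpha\mu+\eta^2\Lambda)G_K^2+8d\mu X_K+2d\sqrt\mu\,G_K,
\end{equation}
and $R_\infty\le2G_\infty$. If $G_\infty$ and $X_\infty$ are finite, then $\sum_k\EE|\ip{g^k,\delta^k}|<\infty$.
\end{lem}

\begin{proof}
The vector $\vec j(k)$ is independent of $\cG^k$, and its law does not depend on $k$. We may therefore fix a value of $\vec j$, estimate
\[
-\sum_{k<K}\EE\ip{Sx^{k-\vec j},\Delta^k},\qquad \Delta^k=x^k-x^{k-\vec j},
\]
and average over that value to bound $C_K$. The iterates here are still those of the original random run. Put $e^k=x^{k-\vec j}-x^{k-j}$. Lemma \ref{l:window} gives
\[
\n{\Delta^k}_K\le\eta\psi(j)G_K,\qquad \n{e^k}_K\le\eta\psi(s)G_K.
\]

\textbf{1. Passing to a true iterate.} Since $S$ is $2$-Lipschitz,
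\begin{equation}\label{eq:i}
\sum_{k<K}\EE|\ip{Sx^{k-\vec j}-Sx^{k-j},\Delta^k}|\le2\eta^2\psi(s)\psi(j)G_K^2.
\end{equation}

\textbf{2. The terms with $k<j$.} Here $x^{k-j}=x^0$, $\n{Sx^0}\le2d$ and $\Delta^k=x^k-x^0-e^k$. Hence
\begin{equation}\label{eq:ii}
\sum_{k<\min(j,K)}\EE|\ip{Sx^{k-j},\Delta^k}|\le2d\big(2jX_K+\sqrt j\,\eta\psi(s)G_K\big).
\end{equation}

\textbf{3. The terms with $k\ge j$.} For $t\ge k-j$, both $Sx^{k-j}$ and $g^t$ are $\cF^t$-measurable. So $\beta_l^t$ can be replaced by its mean:
\[
-\EE\ip{Sx^{k-j},\Delta^k}=\alpha\sum_l\sum_{a=1}^{j_l}\EE\ip{S_lx^{k-j},g_l^{k-a}}\le\alpha\sum_{a=1}^j\EE\big[\n{Sx^{k-j}}\,\n{g^{k-a}}\big].
\]
By Cauchy-Schwarz, the sum over $j\le k<K$ is at most $\alpha jR_{K-j}G_K$.

\textbf{4. Averaging over $\vec j$.} We have
\[
R_{K-j}\le\n{Sx^{k-j}}_K\le\n{Sx^{k-\vec j}}_K+2\eta\psi(s)G_K.
\]
The average of $\n{Sx^{k-\vec j}}_K^2$ over $\vec j$ is exactly $G_K^2$. Thus
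\begin{equation}\label{eq:R}
\EE R_{K-j}\le(1+2\eta\,\EE\psi(s))G_K.
\end{equation}
The numbers $R_{K-n}$ are nonincreasing in $n$, so Chebyshev's association inequality gives $\EE[jR_{K-j}]\le\mu\,\EE R_{K-j}$. Since $s\le j$, we also have $4\eta^2\EE\psi(s)^2\le\eta^2\Lambda\le1$. Consequently
\[
2\eta\,\EE\psi(s)\le1,\qquad 2\eta\,\EE[\sqrt j\,\psi(s)]\le\sqrt\mu.
\]
Adding the averaged bounds of steps 1--3 now proves \eqref{eq:cross}. Letting $K\to\infty$ in \eqref{eq:R} proves $R_\infty\le2G_\infty$.

\textbf{5. Absolute summability.} The bounds \eqref{eq:i} and \eqref{eq:ii} already contain absolute values. In place of step 3, use
\[
\sum_{k\ge j}\EE|\ip{Sx^{k-j},\Delta^k}|\le\eta\psi(j)R_\infty G_\infty.
\]
All three bounds have finite averages over $\vec j$.
\end{proof}

\begin{lem}[Cross term for dominated delays]\label{l:cross2}
In part 2 of Theorem \ref{t:conv}, we have $\sum_{k<K}\EE|\ip{g^k,\delta^k}|\le\eta\Gamma G_K^2$ and $R_K\le2G_K$.
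\end{lem}

\begin{proof}
The quantity $D^k(n)$ is $\cG^k$-measurable and nondecreasing in $n$, and $\n{\delta^k}^2\le D^k(j(k))$. Assumption \ref{a:dom} therefore gives $\EE\n{\delta^k}^2\le\sum_n\PP[J=n]\,\EE D^k(n)$. By Lemma \ref{l:window}, $\n{\delta^k}_K\le\eta\Gamma G_K$. The first claim follows by Cauchy-Schwarz. The second follows from $R_K\le G_K+2\n{\delta^k}_K$ and $2\eta\Gamma\le1$.
\end{proof}

\subsection{Convergence proof}

\begin{proof}[Proof of Theorem \ref{t:conv}]
\textbf{1. Residual convergence.} Let $\epsilon=1-c$. In part 1 we have $1-\eta-2\alpha\mu-\eta^2\Lambda\ge\epsilon$ and $\alpha\mu\le\frac12$. In part 2 we have $1-\eta-2\eta\Gamma\ge\epsilon$. In both cases, \eqref{eq:sum} and the corresponding lemma give
\[
\EE\n{x^K}^2+\epsilon\alpha G_K^2\le d^2+4dX_K+d\sqrt{2\alpha}\,G_K.
\]
By Young's inequality,
\begin{equation}\label{eq:closed}
\EE\n{x^K}^2+\tfrac12\epsilon\alpha G_K^2\le2d^2/\epsilon+4dX_K.
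\end{equation}
Maximizing over horizons up to $K$ gives $X_K^2\le2d^2/\epsilon+4dX_K$, so $X_K\le4.5\,d/\sqrt\epsilon$. Then \eqref{eq:closed} yields $G_\infty^2\le40d^2/(\alpha\epsilon^2)$. Since $R_\infty\le2G_\infty$, this proves \eqref{eq:rate}. In particular $\n{Sx^k}\to0$ almost surely.

\textbf{2. Norm convergence.} Lemmas \ref{l:cross} and \ref{l:cross2} now show that $\gamma^k=2\alpha\EE[|\ip{g^k,\delta^k}|\mid\cG^k]$ is almost surely summable. By \eqref{eq:one} and Proposition \ref{p:RS}, $\n{x^k-x^*}$ converges almost surely. As in \cite{CP}, this holds simultaneously on a countable dense subset of $\Fix(T)$, and hence on all of $\Fix(T)$ by the triangle inequality. Proposition \ref{p:opial} completes the proof.
\end{proof}

\section{Proof of Divergence for Larger Step Sizes}\label{s:div}

\subsection{Proof outline}
Fix $m$, $\eta$ and the law of $\vec j$. An \textbf{instance} consists of a separable space with $m$ blocks, a nonexpansive $T$ with $T0=0$, and a starting point. Blocks that a construction does not use can be given one coordinate that starts at $0$ and on which $T$ is the identity. All instances are run with the same blocks and delays. \textbf{Rescaling} by $t>0$ replaces $T$ by $tT(\cdot/t)$ and $x^0$ by $tx^0$. It multiplies all iterates by $t$.

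We argue by contradiction, and assume until Theorem \ref{t:div} is proved that
\begin{equation}\label{eq:B}
\text{the iterates of every instance are almost surely bounded.}
\end{equation}

\begin{lem}[Uniform boundedness]\label{l:ub}
There is $M\ge2$ such that $\PP[\sup_k\n{x^k}>M\n{x^0}]\le\frac12$ for every instance.
\end{lem}

\begin{proof}
Otherwise choose, for each $n\ge1$, an instance violating the claim with $M=4^n$. Rescale it so that $\n{x^0}=2^{-n}$. The blockwise Hilbert direct sum of these instances is an instance. For every $n$, its iterates exceed $2^n$ in norm with probability at least $\frac12$. They are therefore unbounded with probability at least $\frac12$, contrary to \eqref{eq:B}.
\end{proof}

It suffices to build an instance violating Lemma \ref{l:ub}. For part 1, a linear map of the plane does this. For part 2 we build a nonlinear amplifier that draws energy from the disagreement between two blocks of a read, and we connect many amplifiers together.

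\subsection{Divergence caused by the mean delay}
Assume the condition of part 1, with $l=1$. Take $\HH_1=\mathbb C$, $Tz=(1-\lambda)z$ with $|1-\lambda|\le1$, and $z^0=1$. Write $\beta^k=\beta_1^k$ and $a_k=j(k,1)$. The iteration is
\[
z^{k+1}=z^k-\eta\lambda\beta^k\hat z^k,\qquad \hat z^k=z^{k-a_k}.
\]

\subsubsection{Finite mean}
Let $\gamma=\eta(1+2\mu_1/m)-1\in(0,\infty)$. Take $\lambda=1-e^{\ii\theta}$ with $\theta\downarrow0$, so that $2\re\lambda=|\lambda|^2$. Substitute $z^k=\hat z^k-\eta\lambda\sum_{t=(k-a_k)_+}^{k-1}\beta^t\hat z^t$ in the cross term of $|z^{k+1}|^2$. This gives
\[
|z^{k+1}|^2-|z^k|^2=\eta|\lambda|^2Z^k,\qquad
Z^k=\beta^k\Big[(\eta-1)|\hat z^k|^2+2\eta\sum_{t=(k-a_k)_+}^{k-1}\beta^t\re(\overline{\hat z^k}\hat z^t)\Big].
\]
We compare $Z^k$ with $|z^k|^2N^k$, where
\[
N^k=\beta^k\Big[\eta-1+2\eta\sum_{t=(k-a_k)_+}^{k-1}\beta^t\Big]
\]
does not depend on $\theta$. By Borel-Cantelli, $a_k>k$ only finitely often. So $N^k$ eventually agrees with the stationary ergodic sequence obtained by extending $(\beta^t,a_t)$ to negative times and summing from $k-a_k$. That sequence is integrable with mean $\gamma/m$. The ergodic theorem gives
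\begin{equation}\label{eq:erg}
\frac1n\sum_{k<n}N^k\to\frac\gamma m\quad\text{almost surely.}
\end{equation}

Let $\sigma$ be the first $k$ with $|z^k|\notin[\frac12,M]$. Below, $C$ denotes constants independent of $k$ and $\theta$. Every step with index less than $\sigma$ has length at most $\eta M|\lambda|$. For $k<\sigma$ and $(k-a_k)_+\le t\le k$, it follows that
\[
|\hat z^t-z^k|\le C\min\{1,|\lambda|(a_k+a_t)\}.
\]
Let $j_1'$ be an independent copy of $j_1$. By dominated convergence,
\[
\sup_k\EE\big[1_{\{k<\sigma\}}\big|Z^k-|z^k|^2N^k\big|\big]\le C\,\EE\big[(1+j_1)\min\{1,|\lambda|(j_1+j_1')\}\big]\to0.
\]
For $k<\sigma$ the relative change of $|z^k|^2$ is $O(|\lambda|)$, and so
\[
\log|z^{k+1}|^2-\log|z^k|^2=(1+O(|\lambda|))\,\eta|\lambda|^2Z^k/|z^k|^2.
\]

Fix $L$ with $\eta\gamma L/m>1+2\log M$, and let $K=\lceil L/|\lambda|^2\rceil$. The last two displays, the bound $\EE|N^k|\le C$, and \eqref{eq:erg} show that
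\[
\max_{n\le\min(K,\sigma)}\big|\log|z^n|^2-\eta\gamma|\lambda|^2n/m\big|\to0\quad\text{in probability.}
\]
When this maximum is at most $1$, the choice of $L$ forces $\sigma\le K$. Also $|z^\sigma|^2\ge e^{-1}>\frac14$, so $|z^\sigma|>M$. For small $\theta$ this contradicts Lemma \ref{l:ub}.

\subsubsection{Infinite mean}
\textbf{1. Choice of the operator.} For $|w|<1$, let
\[
\phi(w)=\EE w^{j_1},\qquad \Psi(w)=\frac{w(1-\phi(w))}{1-w}=\sum_{n\ge1}\PP[j_1\ge n]w^n.
\]
Let $L=4mM^2$, and substitute $w=(\zeta-1)/(\zeta+1)$ with $\re\zeta\ge L$. Then
\[
\re\zeta=\frac{1-|w|^2}{|1-w|^2},\qquad \Psi=\frac{\zeta-1}2(1-\phi),\qquad \frac{w\phi}{w-1}=\frac{1-\zeta}2+\Psi.
\]
As $|\zeta|\to\infty$ we have $\phi\to1$, so $\Psi=o(|\zeta|)$. The Phragm\'en-Lindel\"of principle states that a harmonic function of growth $o(|\zeta|)$ on a closed half-plane is bounded above if it is bounded above on the boundary. Since $\mu_1=\infty$, we have $\Psi\to\infty$ along the real axis. Hence $\re\Psi$ is unbounded above on the line $\re\zeta=L$.

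We can therefore choose a point on this line at which
\[
\frac1\lambda:=\frac{\alpha w\phi(w)}{w-1}
\]
has real part at least $\frac12$. This inequality is equivalent to $|1-\lambda|\le1$, so $T$ is nonexpansive.

\textbf{2. Escape.} Write
\[
z^{k+1}=z^k-\alpha\lambda\sum_n\PP[j_1=n]z^{k-n}+\xi^k,
\]
where $\EE[\xi^k\mid\cG^k]=0$. Let $\sigma$ be the first $k$ with $|z^k|>M$. For $k<\sigma$ we have $\EE[|\xi^k|^2\mid\cG^k]\le m|\alpha\lambda|^2M^2$. Thus $\Xi=\sum_{k<\sigma}w^{k+1}\xi^k$ satisfies
\[
\EE|\Xi|^2\le\frac{m|\alpha\lambda w|^2M^2}{1-|w|^2}=\frac{mM^2}{L|\phi|^2}=\frac1{4|\phi|^2}.
\]
On $\{\sigma=\infty\}$ the series $Z=\sum_{k\ge0}z^kw^k$ converges absolutely. Multiplying the recursion by $w^{k+1}$ and summing gives
\[
Z-1=wZ-\alpha\lambda w\Big(\phi Z+\frac{1-\phi}{1-w}\Big)+\Xi.
\]
Since $\alpha\lambda w\phi=w-1$, the terms in $Z$ cancel, leaving $\Xi=-1/\phi$. Therefore $\PP[\sigma=\infty]\le\frac14$. This contradicts Lemma \ref{l:ub} and completes part 1 of Theorem \ref{t:div}.

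\subsection{Building an amplifier}
We turn to part 2, with $l=1$ and $l'=2$. By part 1 we may assume that $\eta\le1$ and $\alpha\mu_1,\alpha\mu_2\le\frac12$. Put $b=10^{-4}$ and $\kappa=b/216$. The hypothesis implies
\begin{equation}\label{eq:var}
\alpha^2\kappa^2\Var(j_1-j_2)>1024.
\end{equation}
A \textbf{signal} is a sequence of real $\cF^k$-measurable variables $q^k$. Its \textbf{energy} on a set $I$ of times is $\eta\sum_{k\in I}\beta_1^k(q^k)^2$. If no set is named, $I=\NN$.

Define
\[
f(r,q)=\max\Big\{0,\ \min\big\{1-r,\ \sqrt{(r+3)^2+q^2}-(r+3)\big\}\Big\}.
\]
The function $r+f(r,q)=\max\{r,\min\{1,\sqrt{(r+3)^2+q^2}-3\}\}$ is $1$-Lipschitz on $\RR^2$. For $|q|\le1$,
\begin{equation}\label{eq:f}
f=0\ \text{ if }r\ge1,\qquad 0\le f\le q^2\ \text{ if }r\ge-2,\qquad f\ge(1-r)_+\,q^2/9\ \text{ if }r\ge0.
\end{equation}

\begin{defn}[Amplifier]
The state is $z=(r,y_1,y_2)\in\RR^3$, with $r,y_1$ in block 1 and $y_2$ in block 2. Use the orthonormal coordinates
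\[
u=r+\ii(y_1+y_2)/\sqrt2,\qquad v=(y_1-y_2)/\sqrt2.
\]
Choose an angle $\theta\ge0$ and a clipping level $\ell\in(0,\sqrt b]$. Let $\chi$ be the projection onto $[-\ell,\ell]$. The amplifier is the map
\[
(u,v,q)\mapsto\big(e^{\ii\theta}(u+f(r,q)),\ v-\kappa\chi(v),\ \sqrt\kappa\,\chi(v)\big).
\]
Here $q$ is the input, the first two entries are the value of $T$ on the state, and the third entry is the output.
\end{defn}

This map vanishes at $0$. It is nonexpansive because $r+f$ is $1$-Lipschitz and $(1-\kappa)^2+\kappa\le1$. Given an input signal, we run ARock on the state by evaluating the map at $(\hat z^k,q^k)$. The output signal is $\sqrt\kappa\,\chi(\hat v^k)$.

The initial state will be $(\rho^0,0,0)$ with $\rho^0\in\{0,1\}$. When $\theta=0$ the trajectory is $(\rho^k,0,0)$, where
\[
\rho^{k+1}=\rho^k+\eta\beta_1^kf(\rho^{k-j(k,1)},q^k).
\]
We call $\rho^k$ the \textbf{charge}.

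\begin{lem}[Charging lemma]\label{l:charge}
Let $\rho^0=0$, and let the input satisfy $|q^k|\le\varepsilon\le1$ and have energy $W$. Then $\rho^k$ is nondecreasing, and
\[
\rho^\infty\ge1-e^{-W/9},\qquad \EE(\rho^\infty-1)_+\le(1+\mu_1)\varepsilon^2.
\]
\end{lem}

\begin{proof}
Monotonicity follows from $f\ge0$. Together with \eqref{eq:f} it gives
\[
(1-\rho^{k+1})_+\le(1-\rho^k)_+\big(1-\eta\beta_1^k(q^k)^2/9\big),
\]
which proves the first bound. Each increment is at most $\varepsilon^2$. Let $\sigma$ be the first time the charge is at least $1$. An increment at time $k\ge\sigma$ is nonzero only if $j(k,1)>k-\sigma$. The expected number of such times is at most $\mu_1$.
\end{proof}

The next lemma shows that a charged amplifier is likely to emit much more energy than was needed to charge it.

\begin{lem}[Amplification lemma]\label{l:amp}
Fix an input with $|q^k|\le\sqrt b$, an initial charge, a clipping level and a time $K_0$. There are deterministic $\theta>0$ and $K_1>K_0$ with the following property. With conditional probability at least $\frac12$ given $\cG^{K_0}$, at least one of these events occurs:
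\begin{itemize}
\item[(a)] $|\rho^{K_0}-1|>0.1$;
\item[(b)] the input energy on $[K_0,K_1)$ exceeds $b$;
\item[(c)] the output energy on $[K_0,K_1)$ exceeds $216$.
\end{itemize}
\end{lem}

\begin{proof}
Condition on $\cG^{K_0}$ and suppose that (a) fails. All asymptotic statements refer to $\theta\downarrow0$ and are uniform over outcomes. Put
\[
\lambda=1-e^{\ii\theta},\qquad \omega=\alpha\theta,\qquad K=\lfloor b/(\alpha\theta^2)\rfloor,\qquad K_1=K_0+K,
\]
\[
w^k=e^{-\ii\omega(k-K_0)}u^k,\qquad V^k=\theta\sum_{t<k}\n{z^{t+1}-z^t},\qquad e^k=\theta|\hat u^k-u^k|,\qquad \chi^k=\chi(\hat v^k).
\]
Induction over the finitely many times $k\le K_0$ gives $z^k=(\rho^k,0,0)+O(\theta)$ there. For small $\theta$ we thus have $|w^{K_0}-1|\le0.2$, $V^{K_0}=O(\theta)$, and $r^k\ge-2$ for $k\le K_0$.

Let $\sigma$ be the first $k\ge K_0$ at which one of the following holds: $k=K_1$; $V^k>1$; $|w^k-1|>\frac12$; the input energy on $[K_0,k)$ exceeds $b$; the output energy on $[K_0,k)$ exceeds $216$. This is a stopping time for $(\cG^k)$. Write $\sum'$ for the sum over $K_0\le k<\sigma$.

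\textbf{1. Bounds before stopping.} Each energy can pass its threshold by at most one term. Averaging over $\beta_1^k$ and using $216\kappa=b$, we get
\begin{equation}\label{eq:en}
\alpha\,\EE{\sum}'(q^k)^2\le2b,\qquad \alpha\kappa^2\,\EE{\sum}'(\chi^k)^2\le2b.
\end{equation}
Let $K_0\le k<\sigma$. Then $|u^k|\le\frac32$ and $\hat r^k\ge-2$. Since only one block moves at each step, $e^k\le V^k\le1$. The residual of the state at $(\hat z^k,q^k)$ is
\[
g^k=\big(\lambda\hat u^k-e^{\ii\theta}f(\hat r^k,q^k),\ \kappa\chi^k\big)
\]
in the coordinates $(u,v)$. For small $\theta$ it satisfies
\begin{equation}\label{eq:g}
\n{g^k}\le2\theta+e^k+(q^k)^2+\kappa|\chi^k|\le4.
\end{equation}
Independence of the delays gives
\[
\EE[e^k\mid\cG^k]\le\theta\sum_{l=1}^2\sum_{t<k}\PP[j_l\ge k-t]\,\n{z_l^{t+1}-z_l^t}.
\]
Summing and using $\alpha\mu_l\le\frac12$, we obtain $\alpha\EE\sum'e^k\le\frac12\EE V^\sigma$.

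On the other hand, $\EE[\n{z^{k+1}-z^k}\mid\cF^k]\le2\alpha\n{g^k}$. So \eqref{eq:en}, \eqref{eq:g}, the bound $\alpha\theta^2K\le b$ and Cauchy-Schwarz give
\[
\EE V^\sigma\le V^{K_0}+4b+\theta\,\EE V^\sigma+4b\theta+2\sqrt2\,b.
\]
The variable $V^\sigma$ is bounded. For small $\theta$ we conclude that
\begin{equation}\label{eq:V}
\EE V^\sigma\le7b,\qquad \alpha\,\EE{\sum}'e^k\le3.5b,\qquad \alpha\,\EE{\sum}'\n{g^k}^2\le4(4+3.5+2+2)b=46b.
\end{equation}

\textbf{2. The state keeps rotating.} We have
\[
u^{k+1}-e^{\ii\omega}u^k=(1-\alpha\lambda-e^{\ii\omega})u^k-\alpha\lambda(\hat u^k-u^k)+\alpha e^{\ii\theta}f(\hat r^k,q^k)+\xi^k,
\]
where $\EE[\xi^k\mid\cF^k]=0$ and $\EE[|\xi^k|^2\mid\cF^k]\le\alpha\n{g^k}^2$. Taylor's formula gives $|1-\alpha\lambda-e^{\ii\omega}|\le\alpha\theta^2$. Multiply by $e^{-\ii\omega(k+1-K_0)}$ and sum. By \eqref{eq:en}, \eqref{eq:V} and the orthogonality of martingale differences,
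\[
\EE|w^\sigma-w^{K_0}|\le1.5b+3.5b+2b+\sqrt{46b}<0.07.
\]
Let $Y=\sum'\EE[(\chi^k)^2\mid\cG^k]$. Markov's inequality gives
\[
\PP[|w^\sigma-1|>\tfrac12]<0.24,\qquad \PP[V^\sigma>1]\le7b,\qquad \PP[\alpha\kappa^2Y>8b]\le\tfrac14.
\]
These probabilities add up to less than $\frac12$. Outside these three events, either (b) holds, or (c) holds, or
\begin{equation}\label{eq:bad}
\sigma=K_1,\qquad |w^k-1|\le\tfrac12\ \text{ for }K_0\le k\le K_1,\qquad \alpha\kappa^2Y\le8b.
\end{equation}
It remains to show that \eqref{eq:bad} is impossible for small $\theta$.

\textbf{3. Rotation forces a large output.} Assume \eqref{eq:bad}. For $\pi=(\pi_1,\pi_2)\in\NN^2$, define
\[
p_\pi=\PP[(j_1,j_2)=\pi],\qquad v_\pi^k=\frac{y_1^{k-\pi_1}-y_2^{k-\pi_2}}{\sqrt2},\qquad Y_\pi={\sum}'\chi(v_\pi^k)^2.
\]
Then $Y=\sum_\pi p_\pi Y_\pi$. Put $n(\pi,\pi')=(\pi_1-\pi_2)-(\pi_1'-\pi_2')$. The sum of $p_\pi p_{\pi'}n(\pi,\pi')^2$ over all pairs is $2\Var(j_1-j_2)$. By \eqref{eq:var}, there is a finite set $\Pi$, independent of $\theta$ and with $p_\pi>0$ on $\Pi$, such that
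\begin{equation}\label{eq:Pi}
\alpha^2\kappa^2\sum_{\pi,\pi'\in\Pi}p_\pi p_{\pi'}n(\pi,\pi')^2>2048.
\end{equation}

For $\pi\in\Pi$ we have $Y_\pi=O(1)$. So only $O(1)$ times $k\in[K_0,K_1)$ have $|v_\pi^k|>\ell$. Each of them lies within distance $O(1)$ of a time in this interval with $|v_\pi^k|\le\ell$. The increments of $v_\pi^k$ are $O(1)$, by \eqref{eq:g} and the estimate before time $K_0$. Hence the exceptional values are $O(1)$ too, and
\begin{equation}\label{eq:l1}
{\sum}'|v_\pi^k|\le\sqrt{KY_\pi}+O(1).
\end{equation}

Let $y^k=\im u^k$, and take $\pi,\pi'\in\Pi$ with $n=n(\pi,\pi')>0$. Direct substitution shows that
\begin{equation}\label{eq:id}
y^{k+n}-y^k=v_{\pi'}^{k+n+\pi_1'}-v_\pi^{k+\pi_1}+v_{\pi'}^{k+\pi_2'}-v_\pi^{k+n+\pi_2}.
\end{equation}
Sum the absolute values over those $k$ for which all the displayed time indices lie in $[K_0,K_1)$. This omits only $O(1)$ times.

By \eqref{eq:bad}, $y^k$ is within $\frac12$ of $\sin(\omega(k-K_0))$. Along each of the $n$ residue classes modulo $n$, it therefore varies by at least $1-o(1)$ between consecutive extrema of the sine. Since $\omega K\to\infty$, the summation range contains more than $0.3\,\omega K$ such half-periods for small $\theta$. The sum of the left sides of \eqref{eq:id} in absolute value is thus at least $n\omega K/4$. With \eqref{eq:l1}, this gives
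\[
n\omega K/4\le2\sqrt K\big(\sqrt{Y_\pi}+\sqrt{Y_{\pi'}}\big)+O(1).
\]
Since $\omega^2K\to\alpha b$, we get
\[
\alpha b\,n(\pi,\pi')^2\le128(Y_\pi+Y_{\pi'})+o(1).
\]
By symmetry this holds for all $\pi,\pi'\in\Pi$. Multiplying by $p_\pi p_{\pi'}$ and summing,
\[
\alpha b\sum_{\pi,\pi'\in\Pi}p_\pi p_{\pi'}n(\pi,\pi')^2\le256Y+o(1)\le\frac{2048\,b}{\alpha\kappa^2}+o(1).
\]
For small $\theta$ this contradicts \eqref{eq:Pi}.
\end{proof}

\subsection{Divergence caused by inconsistent reads}

\begin{defn}[Sources and attainable energies]
A \textbf{source} is a finite-dimensional instance together with a function $Q:\HH\to\RR$ such that $Q(0)=0$ and $x\mapsto(Tx,Q(x))$ is nonexpansive. Its signal is $Q(\hx^k)$. A number $a>0$ is \textbf{attainable} if, for all $\varepsilon,\delta>0$, some source with $\n{x^0}\le1$ and $\sup|Q|\le\varepsilon$ has signal energy at least $a$ with probability at least $1-\delta$.
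\end{defn}

When a source is rescaled by $t$, we replace $Q$ by $tQ(\cdot/t)$. This multiplies its energy by $t^2$.

Every source has finite energy almost surely. To see this, add a coordinate $r$ to block 1, with $r^0=1$ and map $(x,r)\mapsto(Tx,\sqrt{r^2+Q(x)^2})$. This is an instance. With $q^k=Q(\hx^k)$,
\[
r^{k+1}-r^k=\frac{\eta\beta_1^k(q^k)^2}{\sqrt{(\hat r^k)^2+(q^k)^2}+\hat r^k}.
\]
By \eqref{eq:B}, both $r^k$ and $q^k$ are almost surely bounded. So the numerators are summable.

\begin{lem}[Doubling lemma]\label{l:double}
The number $54$ is attainable. If $a$ is attainable, then so is $2a$.
\end{lem}

\begin{proof}
We begin with the second claim. Fix $\varepsilon,\delta>0$ and an integer $N\ge16/\delta$.

\textbf{1. Connecting the amplifiers.} By rescaling, choose a source with $\n{x^0}^2\le27N/a$ whose energy is at least $27N$ with probability at least $1-\delta/4$. We may take $\sup|Q|$ as small as we like. Attach $N$ amplifiers, each with initial state $0$ and input $Q(x)/\sqrt N$. Let the new function $Q$ be the Euclidean norm of their $N$ outputs.

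The map $q\mapsto(q,\dots,q)/\sqrt N$ is an isometry, so the result is a source for any choice of the angles. The amplifiers affect neither the original source nor each other. They share the same input signal and the same charge sequence $\rho^k$.

\textbf{2. Charging.} Take the original $\sup|Q|\le\sqrt b$ so small that Lemma \ref{l:charge} gives $\PP[\rho^\infty>1.1]\le\delta/4$. Since $1-e^{-3}>0.95$, that lemma shows that $\rho^\infty\in[0.95,1.1]$ with probability at least $1-\delta/2$. The input energy is almost surely finite. Hence there is a deterministic $K_0$ for which the event
\[
E=\big\{|\rho^k-1|\le0.1\text{ for all }k\ge K_0,\text{ and the input energy on }[K_0,\infty)\text{ is at most }b\big\}
\]
has probability at least $1-3\delta/4$.

\textbf{3. Amplification.} Fix a common clipping level $\ell$. For $n=1,\dots,N$ in turn, apply Lemma \ref{l:amp} to amplifier $n$ with starting time $K_{n-1}$. It supplies an angle $\theta_n$, a time $K_n$, and an event $A_n\in\cG^{K_n}$, the union of (a)--(c), with $\PP[A_n\mid\cG^{K_{n-1}}]\ge\frac12$.

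The martingale differences $1_{A_n}-\PP[A_n\mid\cG^{K_{n-1}}]$ have variance at most $\frac14$. By Chebyshev's inequality, fewer than $N/4$ of the $A_n$ occur with probability at most $4/N\le\delta/4$. On $E$, alternatives (a) and (b) are excluded. So with probability at least $1-\delta$, the new source has energy at least $216N/4=54N$.

Rescale by $\sqrt{a/(27N)}$. The starting point now has norm at most $1$, and the energy bound becomes $2a$. The output is at most $\ell\sqrt{a/27}$, which is below $\varepsilon$ if $\ell$ was chosen small enough.

\textbf{4. The first claim.} Use $N$ amplifiers with zero input and initial charge $1$. Then $\rho^k=1$ for all $k$, and $E$ holds surely with $K_0=0$. Step 3 gives energy at least $54N$, with probability at least $1-\delta$, from a starting point of squared norm $N$. Rescale by $N^{-1/2}$, having chosen $\ell\le\varepsilon$.
\end{proof}

\subsubsection{Proof of Theorem \ref{t:div}}
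\begin{proof}
Only part 2 remains. By Lemma \ref{l:double}, arbitrarily large numbers are attainable. After rescaling, there is a source with $\n{x^0}\le1/(2M)$ and $\sup|Q|\le1$ whose energy is at least $27$ with probability at least $\frac34$. Attach one amplifier with $\theta=0$ and initial state $0$, and discard its output. By Lemma \ref{l:charge}, the resulting instance has $\sup_k\n{x^k}>0.95>M\n{x^0}$ with probability at least $\frac34$. This contradicts Lemma \ref{l:ub}, so \eqref{eq:B} is false.
\end{proof}

\subsection{The critical step size}
\begin{proof}[Proof of Corollary \ref{c:crit}]
\textbf{Parts 1 and 2.} If $s\le B$, then $\mu_l\ge\mu-B$. Part 1 of Theorem \ref{t:div} gives the lower bound on $1/\eta^*$, also when $\mu=\infty$. For finite $\mu$, put $A=1+2\mu/m$. By Jensen's inequality,
\[
\Lambda\le4\psi(B)\big(2\mu/m+\sqrt{\mu/m}\big)\le5\psi(B)A.
\]
In part 1 of Theorem \ref{t:conv} we therefore have $1/h=A+\Lambda h\le A+\Lambda/A\le A+5\psi(B)$. Consistent reads are the case $B=0$.

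\textbf{Part 3.} For every compatible law, part 2 of Theorem \ref{t:conv} gives
\[
1/\eta^*\le1+2\nu/m+6\sqrt{\nu/m}\le5(1+\nu/m).
\]
For the converse, take the evenly old vector $\vec j=(j,(j-B)_+,\dots,(j-B)_+)$. It has $\mu_1=\mu$ and $j_1-j_2=\min(j,B)$. If $\mu=\infty$, then $\eta^*=0$. Otherwise let $B\to\infty$ in Theorem \ref{t:div}. Since $\nu\le\mu+\sqrt{\Var j}$,
\[
\sup_B\frac1{\eta^*}\ge\max\Big\{1+\frac{2\mu}m,\ \frac{\sqrt{\Var j}}{10^8m}\Big\}\ge\frac{1+\nu/m}{2\cdot10^8}.
\]

\textbf{Part 4.} Sufficiency follows from Theorem \ref{t:conv}. Suppose that $\nu=\infty$. Then $\EE j_l^2=\infty$ for some $l$. Either some block has infinite mean delay, or $\mu<\infty$ and independence gives $\Var(j_l-j_{l'})=\infty$ for $l'\neq l$. In both cases Theorem \ref{t:div} applies to every $\eta>0$.
\end{proof}

\end{document}
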